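# Sharp complexity of wedge splitting for the second-order-cone reformulation of the trust-region subproblem with two intersecting cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the trust-region subproblem with two linear cuts that intersect inside the open ball. Its semidefinite relaxation with second-order-cone constraints may have a gap, which M. Wang proposed to remove by splitting the feasible wedge with hyperplanes through the intersection of the cuts. We determine how many such hyperplanes are needed. Every instance with a positive gap is of exactly one of three types. In the first, finitely many hyperplanes eliminate the gap. In the other two no finite number does, and reducing the gap to $\varepsilon$ takes $\Theta(\log(1/\varepsilon))$ and $\Theta(\varepsilon^{-1/6})$ hyperplanes, respectively, with constants depending on the instance. The type is determined by first- and second-order conditions at the optimal solutions. Over all instances with normalized objective, the worst case is $\Theta(\varepsilon^{-1/2})$, with constants independent of the dimension. In exact arithmetic, Wang's bisection rule attains each of these orders.

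**Keywords.** Extended trust-region subproblem, second-order-cone reformulation, semidefinite relaxation, duality gap, iteration complexity.

**2020 Mathematics Subject Classification.** 90C20, 90C22, 90C26, 90C60.

## 1. Introduction

This paper concerns the problem

$$
(\mathrm{ETR}_2)\qquad
\begin{aligned}
v^*:=\min\ & q(d):=d^TQ_0d+2b_0^Td\\
\text{s.t. }& \|d\|^2\le 1,\quad b_1^Td+c_1\ge0,\quad b_2^Td+c_2\le 0,
\end{aligned}
$$

where $d\in\mathbb R^n$, $n\ge2$, and $Q_0$ is symmetric. We always assume that $b_1,b_2$ are linearly independent and that the *ridge* $\{d: b_1^Td+c_1=b_2^Td+c_2=0\}$ meets the open unit ball.

The standard convex relaxation of such problems is the semidefinite relaxation of the second-order-cone reformulation (SDPR-SOCR). Sturm and Zhang [13] proved that it is exact for one cut. Ye and Zhang [17], Burer and Anstreicher [3] and Burer and Yang [4] extended this result, in particular to cuts that do not intersect in the ball. For intersecting cuts a gap can occur [3], and Yuan, Wang, Ai and Shuai [18] characterized when it does. The problem itself is polynomially solvable by enumerating candidate solutions [2, 8], and further global algorithms are given in [5, 6].

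Following a splitting idea of [19], M. Wang [15] divided the feasible wedge by hyperplanes containing the ridge. Each piece is again of the form $(\mathrm{ETR}_2)$, so the relaxations never grow. Wang proved that one such hyperplane always narrows a positive gap, gave an example in which one is not enough, and proposed a bisection algorithm. In the reported experiments it reached the tolerance $10^{-4}$ within six iterations. Its lower bounds are shown to converge [15, Theorem 15], but neither the limit nor the rate is determined.

We ask how many hyperplanes through the ridge are needed when they are placed in the best possible way, and how bisection compares with that number. Call an optimal solution *free* if it is a stationary point of $q$ on the unit sphere. An instance with a positive gap has at most one free optimal solution, and the answer is as follows (Theorem 11).

| Type | Free optimal solution | Hyperplanes needed for gap $\le\varepsilon$ |
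|---|---|---|
| I | none | finitely many, even for $\varepsilon=0$ |
| II | nondegenerate | $\Theta(\log(1/\varepsilon))$ |
| III | degenerate | $\Theta(\varepsilon^{-1/6})$ |

Wang's algorithm, run in exact arithmetic, attains these orders. All three types occur in every dimension $n\geq2$. Type II occurs for an open set of objectives, so the failure of finite elimination is stable under perturbation. The constants in the table depend on the instance. Over all instances with $\|Q_0\|,\|b_0\|\le1$, the sharp order is $\varepsilon^{-1/2}$ (Theorem 14).

Our way of counting subproblems comes from the analysis of the cluster problem in branch-and-bound [7, 9, 16]. Convergence rates for piecewise semidefinite certificates were recently obtained in [1]. Those analyses use cells of small diameter. Here every cell contains the whole part of the ridge inside the ball, so the diameters do not tend to zero. Our main tool is an explicit formula for the optimal matrices of an inexact relaxation, which yields both upper and lower bounds.

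Vectors in $\mathbb R^{n+1}$ are written $x=((x)_0,\bar x)$, and $\operatorname{pr}(x):=\bar x/(x)_0$. We put $\mathrm{SOC}:=\{x:\|\bar x\|\le (x)_0\}$ and

$$J:=\operatorname{diag}(1,-I_n),\qquad \langle x,y\rangle:=x^TJy,\qquad A[x]:=x^TAx,\qquad A\bullet B:=\operatorname{tr}AB .$$

Nonzero $x,y\in\mathrm{SOC}$ satisfy $\langle x,y\rangle>0$ unless they are parallel and lie in $\partial\mathrm{SOC}$. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$. Constants may depend on the instance, except in Section 3.2.

## 2. Main theoretical results

### 2.1. Preliminaries

Let $a_i:=(c_i,b_i)$ for $i=1,2$, and put

$$\bar e:=a_1-a_2,\qquad a(\beta)=(c(\beta),b(\beta)):=(1-\beta)a_1+\beta a_2=a_1-\beta\bar e .$$

The homogenized wedge and ridge are

$$\mathcal K:=\{x: a_1^Tx\ge0\ge a_2^Tx\},\qquad W:=\{x:a_1^Tx=a_2^Tx=0\}.$$

A point $x\in\mathcal K\setminus W$ lies on the hyperplane $a(\beta)^Tx=0$ with $\beta=s(x):=a_1^Tx/\bar e^Tx\in[0,1]$. Replacing $(a_1,a_2)$ by $(-a_2,-a_1)$ exchanges the cuts and turns $s$ into $1-s$. We call this *symmetry*.

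For $I=[\alpha,\beta]\subseteq[0,1]$ with $|I|:=\beta-\alpha>0$, let

$$\Omega_I:=\{d:\|d\|\le1,\ a(\alpha)^T(1,d)\ge0\ge a(\beta)^T(1,d)\},\qquad v^*(I):=\min_{\Omega_I}q .$$

With $M_0:=\begin{bmatrix}0&b_0^T\\ b_0&Q_0\end{bmatrix}$, the SDPR-SOCR of this piece is

$$
(SP_I)\qquad
\begin{aligned}
v(I):=\min\ &M_0\bullet X\\
\text{s.t. }&J\bullet X\ge0,\quad a(\alpha)^TXa(\beta)\le0,\\
&Xa(\alpha)\in\mathrm{SOC},\quad -Xa(\beta)\in\mathrm{SOC},\\
&X_{00}=1,\quad X\succeq0 .
\end{aligned}
$$

The instance *has a gap* if $v([0,1])<v^*$.

If $I\subseteq I'=[\alpha',\beta']$, then $a(\alpha')$ and $-a(\beta')$ are nonnegative combinations of $a(\alpha)$ and $-a(\beta)$. Hence every feasible point of $(SP_I)$ is feasible for $(SP_{I'})$, and

$$v(I)\ge v(I').\tag{1}$$

For the same reason, the two additional SOC constraints kept in [15, (22)] are redundant.

**Definition 1.** For $\varepsilon\ge0$, let $N(\varepsilon)$ be the least number of points of $(0,1)$ that divide $[0,1]$ into intervals $I$ all satisfying $v(I)\ge v^*-\varepsilon$. If no finite set does so, $N(\varepsilon):=\infty$.

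Each $\Omega_I$ satisfies the Slater condition, so the following result applies.

**Theorem 2** ([18, Theorem 2.7 and Lemma 2.5]; see [15, Theorem 2 and Lemma 3]). *If $v(I)<v^*(I)$, then every optimal solution $X$ of $(SP_I)$ satisfies $J\bullet X=0$ and $a(\alpha)^TXa(\beta)<0$. Moreover, $Xa(\alpha)$ and $-Xa(\beta)$ are linearly independent vectors of $\partial\mathrm{SOC}$.*

We also use the S-lemma [12] and two standard facts.

- **(F1)** If $X\succeq0$ and $J\bullet X=0$, then $X=\sum_i x_ix_i^T$ with all $x_i\in\partial\mathrm{SOC}$ [13].
- **(F2)** A positive semidefinite $3\times3$ matrix with nonnegative entries is the Gram matrix of three componentwise nonnegative vectors [11].

Let $M:=M_0-v^*\operatorname{diag}(1,0,\dots,0)$. Then $M[(1,d)]=q(d)-v^*$, and $M[x]\ge0$ on $\mathcal K\cap\mathrm{SOC}$. Define

$$\mu:=\inf\{M[r]: r\in W,\ J[r]=1\}\ge0,\qquad F:=M-\mu J .$$

By the S-lemma, $F-\mu'J$ is positive semidefinite on $W$ for some $\mu'\ge0$. The definition of $\mu$ forces $\mu'=0$, so

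$$F[r]\ge0\quad\text{for all } r\in W.\tag{2}$$

### 2.2. The optimal matrices of an inexact relaxation

A *frame* of $I$ is a triple $(a,e,h)$ with $h>0$ such that $a$ and $he-a$ are positive multiples of $a(\alpha)$ and $-a(\beta)$. The *standard frame* is $(a(\alpha),\bar e,|I|)$.

A *pair* for a frame consists of $p_1,p_2\in\partial\mathrm{SOC}$ such that $e^Tp_1=e^Tp_2=1$ and the numbers

$$h_1:=a^Tp_1,\qquad h_0:=a^T(p_2-p_1),\qquad h_2:=h-a^Tp_2$$

are positive. Thus $\operatorname{pr}(p_i)\in\Omega_I$ and $h_1+h_0+h_2=h$. To a pair we attach the matrix

$$Y:=\frac{p_1p_1^T}{h_1}+\frac{(p_2-p_1)(p_2-p_1)^T}{h_0}+\frac{p_2p_2^T}{h_2}.$$

Decomposing $X$ along $Xa$ is a device of [13, 17, 18]. The next lemma does this for both cuts at once.

**Lemma 3.** *Fix a frame of $I$.*

*(a) For every pair and every $r\in W$ with $J[r]=1$, a positive multiple of $Y-(J\bullet Y)rr^T$ is feasible for $(SP_I)$.*

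*(b) If $v(I)<v^*(I)$, then every optimal solution of $(SP_I)$ has the form $X=\kappa Y+Z$ for some pair, where $\kappa>0$, $Z\succeq0$ and the range of $Z$ lies in $W$. The vectors $p_1,p_2$ are positive multiples of $-Xa(\beta)$ and $Xa(\alpha)$, respectively.*

**Proof.** Put $g:=he-a$. Direct multiplication gives

$$Ya=\frac h{h_2}p_2,\qquad Yg=\frac h{h_1}p_1,\qquad g^TYa=h,\qquad J\bullet Y=-\frac{2\langle p_1,p_2\rangle}{h_0}<0.\tag{3}$$

This proves (a).

For (b), let $\sigma_{11}:=X[a]$, $\sigma_{22}:=X[g]$ and $\sigma_{12}:=a^TXg$. By Theorem 2, $\sigma_{12}>0$ and $\sigma_{12}^2<\sigma_{11}\sigma_{22}$. Set

$$p_1:=\frac{hXg}{\sigma_{12}+\sigma_{22}},\qquad p_2:=\frac{hXa}{\sigma_{11}+\sigma_{12}},\qquad\kappa:=\frac{\sigma_{12}}h .$$

Then $e^Tp_i=1$, $h_1=h\sigma_{12}/(\sigma_{12}+\sigma_{22})$ and $h_2=h\sigma_{12}/(\sigma_{11}+\sigma_{12})$. The inequality $\sigma_{12}^2<\sigma_{11}\sigma_{22}$ says that $h_1+h_2<h$, so $p_1,p_2$ form a pair.

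By (3), $Z:=X-\kappa Y$ annihilates $a$ and $g$, so its range lies in $W$. Every $x$ differs by an element of $\operatorname{span}(a,g)$ from a vector $x'$ with $p_1^Tx'=p_2^Tx'=0$. Hence $Z[x]=Z[x']=X[x']\ge0$. ∎

The hyperplane defined by $a$ meets the open ball, so $\gamma:=-1/J[a]$ is positive. Put $k:=-\gamma Ja$. Then $a^Tk=1$ and $\langle k,x\rangle=-\gamma a^Tx$. We call the frame *orthogonal* if $e^Tk=0$. In such a frame, the two points of a pair can be moved to the two faces of the wedge while $J$ changes only to second order.

**Lemma 4.** *In Lemma 3(b), let the frame be orthogonal, and put $\tilde p_1:=p_1-h_1k$ and $\tilde p_2:=p_2+h_2k$. Then $\tilde p_i\in\mathcal K$, $e^T\tilde p_i=1$, $s(\tilde p_1)=\alpha$, $s(\tilde p_2)=\beta$, and*

$$J[\tilde p_1]=\gamma h_1^2,\qquad J[\tilde p_2]=-\gamma h_2(2h-h_2),\qquad \kappa\,(p_i)_0^2\le h_i .\tag{4}$$

*For both $A=F$ and $A=M$,*

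$$v(I)-v^*\ \ge\ \kappa\left(\frac{A[\tilde p_1]}{h_1}+\frac{A[\tilde p_2]}{h_2}-hA[k]\right).\tag{5}$$

**Proof.** The inequality in (4) follows from $X_{00}=1$. The other assertions before (5) follow from $a^Tk=1$, $e^Tk=0$ and $\langle k,x\rangle=-\gamma a^Tx$.

The vector $z:=p_2-p_1-h_0k$ lies in $W$, and expansion gives

$$X=\kappa\left(\frac{\tilde p_1\tilde p_1^T}{h_1}+\frac{\tilde p_2\tilde p_2^T}{h_2}-hkk^T\right)+Z',\qquad Z':=Z+\frac{\kappa}{h_0}zz^T .$$

Since $J\bullet X=0$ and $J[z]=J[p_2-p_1]+\gamma h_0^2$, we have $J\bullet Z'=\kappa\gamma h_0>0$. By (2), $M\bullet Z'\ge F\bullet Z'\ge0$. Finally, $v(I)-v^*=M\bullet X=F\bullet X$. ∎

### 2.3. Free optimal solutions

An optimal solution $d^*$ is free when $\|d^*\|=1$ and $(Q_0+\lambda I_n)d^*+b_0=0$ for some $\lambda\in\mathbb R$. In that case we write

$$p^*:=(1,d^*),\qquad H:=Q_0+\lambda I_n,\qquad G:=M-\lambda J,\qquad\mathcal T:=\{\xi:\xi^Td^*=0\}.$$

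Then

$$Gp^*=0,\qquad q(d)-v^*=H[d-d^*]\quad\text{for }\|d\|=1.\tag{6}$$

We call $d^*$ *nondegenerate* if $H$ is positive definite on $\mathcal T$, and *degenerate* otherwise. A gap strongly restricts free solutions, through the following lemma.

**Lemma 5.** *Suppose that the instance has a gap, and let $g=\nu_1a_1-\nu_2a_2$ with $\nu_1,\nu_2\ge0$. Then some $x\in\partial\mathrm{SOC}$ satisfies $g^Tx=0$ and $M[x]<0$. In particular, $x\notin\mathcal K$.*

**Proof.** We may assume $g\neq0$. Let $X$ be optimal for $(SP_{[0,1]})$. If $\nu_1,\nu_2>0$, apply Lemma 3(b) in the frame $(\nu_1a_1,g,1)$ and put

$$X':=Z+\frac\kappa{h_0}(p_2-p_1)(p_2-p_1)^T.$$

Otherwise use the standard frame and put $X':=X-Xgg^TX/X[g]$.

In both cases $X'\succeq0$, $X'g=0$, and $X-X'$ is a nonnegative combination of the matrices $p_ip_i^T$. Hence $J\bullet X'=0$ and $M\bullet X'\le M\bullet X<0$. Now apply (F1). ∎

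**Proposition 6.** *Suppose that the instance has a gap and that $d^*$ is a free optimal solution.*

*(a) The point $d^*$ is not on the ridge, $H$ is positive semidefinite on $\mathcal T$, and there is no other free optimal solution.*

*(b) The matrix $Q_0+\mu I_n$ is not positive semidefinite on $\mathcal T$. In particular, $\lambda>\mu$.*

*(c) If $0\ne w\in\mathcal T$ and $H[w]=0$, then exactly one cut is active at $d^*$, and its normal $b_i$ satisfies $b_i^Tw\ne0$.*

*(d) For feasible $d$ on the unit sphere near $d^*$, let $\xi$ be the orthogonal projection of $d$ onto $\mathcal T$. Then*

$$q(d)-v^*\asymp\Phi(\xi):=H[\xi]+\|\xi\|^3 .$$

**Proof.** (a) Suppose that $p^*\in W$. If $x\in\mathcal K$ and $\langle x,p^*\rangle>0$, then $x+tp^*\in\mathcal K\cap\partial\mathrm{SOC}$ for a suitable real $t$. Hence $G[x]=M[x+tp^*]\ge0$. By continuity, $G[x]\ge0$ whenever $g_i^Tx\ge0$ for

$$g_1:=a_1,\qquad g_2:=-a_2,\qquad g_3:=Jp^*.$$

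An optimal $X$ of $(SP_{[0,1]})$ satisfies $g_i^TXg_j\ge0$ for all $i,j$. Write $X=LL^T$. By (F2), after appending zero columns to $L$ and multiplying it on the right by an orthogonal matrix, we may assume that $L^Tg_i\ge0$ componentwise for all $i$. Summing over the columns of $L$ gives $M\bullet X=G\bullet X\ge0$, which contradicts the gap.

So at most one cut is active at $d^*$. Its normal is not parallel to $d^*$, because the cut meets the open ball. Thus, for a dense set of $\xi\in\mathcal T$, the great circle leaving $d^*$ in one of the directions $\pm\xi$ is initially feasible. By (6), $H\succeq0$ on $\mathcal T$. Equivalently, $G$ is positive semidefinite on

$$\mathcal P:=\{x:\langle x,p^*\rangle=0\}=\mathbb Rp^*\oplus(\{0\}\times\mathcal T).$$

Let $p'=(1,d')$ come from another free optimal solution, with multiplier $\lambda'$. Then $\lambda\langle p',p^*\rangle=p'^TMp^*=\lambda'\langle p',p^*\rangle$, so $\lambda=\lambda'$ and $Gp'=0$. Since $p'\notin\mathcal P$, this gives $G\succeq0$, contradicting Lemma 5.

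(b) Suppose that $Q_0+\mu I_n\succeq0$ on $\mathcal T$. Since $Fp^*=(\lambda-\mu)Jp^*$, the form $F$ is positive semidefinite on $\mathcal P$. It is therefore convex on the hyperplane $\mathcal A:=\{x:\langle x,p^*\rangle=1\}$. By (2), it has a nonnegative minimum on the nonempty affine space $\mathcal A\cap W$. The gradient inequality at a minimizer gives a vector $g=\nu_1a_1-\nu_2a_2$, with $\nu_1,\nu_2\in\mathbb R$, such that

$$F[x]\ge g^Tx\qquad(x\in\mathcal A).\tag{7}$$

The vectors supplied by Lemma 5 are not parallel to $p^*$, so positive multiples of them lie in $\mathcal A$. We choose one with $g^Tx\ge0$, which contradicts (7).

- If $\nu_1\nu_2\ge0$, take $x$ with $g^Tx=0$.
- If $\nu_1>0>\nu_2$, take $x$ with $a_1^Tx=0$. Since $x\notin\mathcal K$, we have $a_2^Tx>0$, so $g^Tx>0$.
- The case $\nu_1<0<\nu_2$ follows by symmetry.

(c) By symmetry, assume $a_2^Tp^*<0$. Let $\|w\|=1$ and $\bar w:=(0,w)$. By (a), $Hw=-\theta d^*$ for some $\theta\in\mathbb R$, and hence $G\bar w=\theta Jp^*$. Take $x\in\mathcal A$ from Lemma 5 with $a_1^Tx=0$, and put

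$$x(t):=x+t\bar w+\left(\tfrac12t^2-t\langle x,\bar w\rangle\right)p^* .$$

Then $x(t)\in\partial\mathrm{SOC}$ and

$$M[x(t)]=M[x]+2t\theta,\qquad M[x]<0.\tag{8}$$

If $a_1^Tp^*>0$ or $b_1^Tw=0$, then $x(t)\in\mathcal K$ for all large $|t|$. This contradicts (8) for one sign of $t$, and (c) follows.

Now choose the sign of $w$ so that $b_1^Tw>0$. Then $x(t)\in\mathcal K$ for large positive $t$, so (8) also shows that $\theta>0$.

(d) The nondegenerate case is clear from (6). Otherwise take $w$ and $\theta>0$ as above, and write

$$d=(1-\eta)d^*+\xi,\qquad \eta=\tfrac12\|\xi\|^2+O(\|\xi\|^4),\qquad \xi=tw+\xi',\quad b_1^T\xi'=0 .$$

By (c), $H[\xi]=H[\xi']\asymp\|\xi'\|^2$. Feasibility gives $t\ge-C\|\xi\|^2$, so $t=|t|+O(\|\xi\|^2)$. By (6),

$$q(d)-v^*=H[\xi']+\theta|t|\,\|\xi\|^2+O\!\left(\|\xi'\|\,\|\xi\|^2+\|\xi\|^4\right).$$

The sum of the first two terms is comparable to $\|\xi'\|^2+\|\xi\|^3$, and the remainder is of smaller order. ∎

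Parts (a) and (c) are related to two known facts about the problem without cuts: it has at most one local nonglobal minimizer [10], and that minimizer is nondegenerate [14]. A free optimal solution lying on a cut need not be such a minimizer, which is why degeneracy can occur here.

An instance with a gap is of **type I** if it has no free optimal solution, of **type II** if it has a nondegenerate one, and of **type III** if it has a degenerate one. We put $m:=2$ for type II and $m:=3$ for type III, and we write $s^*:=s(p^*)$.

### 2.4. Lower bounds on the number of hyperplanes

The next proposition does not assume a gap.

**Proposition 7.** *Let $d^*$ be a free optimal solution off the ridge, with $s^*<1$. Let $w\in\mathcal T$ be a unit vector such that*

$$b(s^*)^Tw\ne0,\qquad Q_0[w]+\mu<0 .$$

*Put $l:=3$ if $H[w]=0$, and $l:=2$ otherwise. Then there is $c>0$ such that*

$$v(I)\le v^*-c|I|^2$$

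*for all $I=[\alpha,\beta]$ with $|I|\le c$ and $0\le\alpha-s^*\le c|I|^{2/l}$. In particular, the instance has a gap.*

**Proof.** Choose $r\in W$ with $J[r]=1$ such that $\mu':=M[r]$ satisfies $Q_0[w]+\mu'<0$. Put $F':=M-\mu'J$, so that $F'[r]=0$.

Along the great circle $d^*\cos t+w\sin t$, the function $s$ has nonzero derivative at $t=0$. After reparametrizing and rescaling, this circle gives a smooth curve $p(s)\in\partial\mathrm{SOC}$, defined near $s^*$, with $\bar e^Tp(s)=1$ and $a_1^Tp(s)=s$.

The vector $p'(s^*)$ is a nonzero multiple of $(0,w)$ plus a multiple of $p^*$. Since $F'p^*=(\lambda-\mu')Jp^*$, we get $F'[p'(s^*)]<0$. Together with (6), this gives fixed constants $A,B>0$ such that, for $s,s'$ near $s^*$,

$$F'[p(s)]\le A|s-s^*|^l,\qquad F'[p(s')-p(s)]\le-B(s'-s)^2 .$$

Fix $\theta:=\min\{1/2,\,B/(96A)\}$. Let $h=|I|$ be small, and suppose that $0\le(\alpha-s^*)$ and $(\alpha-s^*)^l\le\theta^4h^2$. In the standard frame, take

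$$p_1:=p(\alpha+\theta^2h),\qquad p_2:=p(\alpha+\theta h).$$

Then $h_1=\theta^2h$, $h_0\ge\theta h/2$ and $h_2\ge h/2$. Also $F'[p_1]\le8A\theta^4h^2$ and $F'[p_2]\le8A\theta^2h^2$. Therefore

$$F'\bullet Y\le24A\theta^2h-\tfrac12B\theta h\le-\tfrac14B\theta h .$$

The matrix $X':=Y-(J\bullet Y)rr^T$ satisfies $M\bullet X'=F'\bullet Y$ and $0<X'_{00}\le C/h$. By Lemma 3(a),

$$v(I)-v^*\le \frac{M\bullet X'}{X'_{00}}\le-ch^2.$$

The last assertion follows from (1). ∎

**Theorem 8.** *For all small $\varepsilon>0$, an instance of type II has $N(\varepsilon)\ge c\log(1/\varepsilon)$, and an instance of type III has $N(\varepsilon)\ge c\,\varepsilon^{-1/6}$. In both cases $N(0)=\infty$.*

**Proof.** By symmetry, assume $s^*<1$. We first check that Proposition 7 applies with $l=m$.

For type II, take $w$ from Proposition 6(b). Since $b(s^*)$ is not parallel to $d^*$, a small perturbation of $w$, if needed, gives $b(s^*)^Tw\ne0$. For type III, take $w$ from Proposition 6(c). Then $Q_0[w]+\mu=\mu-\lambda<0$.

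By (1), any subdivision as in Definition 1 has a point in the interior of every interval $I$ with $v(I)<v^*-\varepsilon$. It thus suffices to find many such intervals with disjoint interiors.

For type II, fix a small $\vartheta>0$ and take

$$I_j:=[s^*+\vartheta^{j+1},\,s^*+\vartheta^j],\qquad j\ge1.$$

Then $v(I_j)\le v^*-c\vartheta^{2j}$. This is below $v^*-\varepsilon$ for at least $c\log(1/\varepsilon)$ values of $j$.

For type III, put $h:=C\sqrt\varepsilon$ with $C$ large, and take

$$I_j:=[s^*+jh,\,s^*+(j+1)h].$$

Then $v(I_j)<v^*-\varepsilon$ whenever $0\le jh\le ch^{2/3}$. This gives at least $ch^{-1/3}\asymp\varepsilon^{-1/6}$ intervals. ∎

### 2.5. Locating the pieces that have a gap

Fix $r\in W\cap\operatorname{int}\mathrm{SOC}$. If $x$ is close to a nonzero point of $\partial\mathrm{SOC}$, then $\langle x,r\rangle\ge c$. Hence there is a point

$$\hat x=x+O(|J[x]|)\,r\in\partial\mathrm{SOC}.\tag{9}$$

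Passing from $x$ to $\hat x$ does not change $a_1^Tx$ or $a_2^Tx$.

**Lemma 9.** *Suppose that the instance has a gap. Let $U$ be a neighbourhood of the free optimal solution, with $U:=\emptyset$ for type I. There are $c,C>0$ such that every $x\in\mathcal K$ with $(x)_0>0$, $\bar e^Tx=1$ and $|J[x]|\le c$ satisfies*

$$
F[x]+C|J[x]|\ \ge\
\begin{cases}
0&\text{if }\operatorname{pr}(x)\in U,\\
c\,s(x)(1-s(x))&\text{if }\operatorname{pr}(x)\notin U.
\end{cases}\tag{10}
$$

**Proof.** It suffices to show that every sequence of such points $x_j$ with $J[x_j]\to0$ has a subsequence satisfying (10) with fixed constants.

Put $t_j:=(x_j)_0$ and $s_j:=s(x_j)$. Since $2t_j^2=\|x_j\|^2+J[x_j]$ and $\bar e^Tx_j=1$, we have $t_j\ge c$ for large $j$. Passing to a subsequence, assume that $s_j$ converges and that

$$x_j/t_j\to z=(1,d)\in\mathcal K\cap\partial\mathrm{SOC}.$$

If $F[z]>0$, then $F[x_j]\ge c$ and we are done. Otherwise $d$ is optimal. The vectors $Jz,a_1,a_2$ are linearly independent, because $r^TJz>0=r^Ta_i$. The Karush–Kuhn–Tucker conditions for minimizing $F$ on $\mathcal K\cap\partial\mathrm{SOC}$ give

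$$2Fz=\lambda'Jz+g,\qquad g=\nu_1a_1-\nu_2a_2,\qquad\nu_i\ge0,\qquad\nu_i\,a_i^Tz=0 .$$

If $g=0$, then $d$ is free.

*Case 1: $z\notin W$.* Then $x_j\to p:=z/\bar e^Tz$, and (9) gives

$$F[x_j]+C|J[x_j]|\ge F[\hat x_j]\ge0.$$

If $d$ is free, then $\operatorname{pr}(x_j)\in U$ for large $j$, and we are done. Otherwise, by symmetry, $g=\nu_1a_1$ with $\nu_1>0$, and $s(p)=0$.

On the manifold $\{J[x]=0,\ \bar e^Tx=1\}$, complete $s$ to a system of local coordinates at $p$. The differential of $F$ at $p$ is a positive multiple of that of $s$, so $\partial F/\partial s\ge c$ nearby. Since $F\ge0$ where $s=0$, we obtain $F[\hat x_j]\ge cs_j$.

*Case 2: $z\in W$.* Then $t_j\to\infty$. By (2) and $F[z]=0$, we have $r^TFz=0$. Hence $\lambda'=0$ and $2Fz=g$. By Proposition 6(a), $g\ne0$.

Let $V$ be the complement of $W$ that is orthogonal for $\langle\cdot,\cdot\rangle$. The form $J$ is negative definite on $V$. Write $x_j=z_j+u_j$ with $z_j\in W$ and $u_j\in V$. The vectors $u_j$ are bounded and bounded away from zero, and $z_j/t_j\to z$. By (2),

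$$F[x_j]\ge2z_j^TFu_j+F[u_j]=t_j\big(\nu_1s_j+\nu_2(1-s_j)+o(1)\big).$$

If the bracket has a positive limit, we are done. Otherwise, by symmetry, $s_j\to0$ and $\nu_2=0<\nu_1$.

Take $u\in V$ with $a_1^Tu=1$ and $\bar e^Tu=0$, and put $x_j':=x_j-s_ju$. Then $x_j'\in\mathcal K$ and $g^Tx_j'=0$. For large $j$ we have $J[z_j]=J[x_j]-J[u_j]>0$ and $(z_j)_0>0$, so

$$\langle x_j',z\rangle=\langle z_j,z\rangle>0.$$

Hence $x_j'+tz\in\mathcal K\cap\partial\mathrm{SOC}$ for some real $t$, and $F[x_j']=F[x_j'+tz]\ge0$. Consequently, for large $j$,

$$F[x_j]=F[x_j']+2s_jx_j^TFu-s_j^2F[u]\ge s_jt_j(\nu_1+o(1))\ge s_j .\qquad∎$$

Call $I$ *critical* if $v(I)<v^*(I)$ and $v(I)\le v^*$.

**Proposition 10.** *For an instance of type I, the lengths of the critical intervals are bounded away from zero. For types II and III, every sufficiently short critical interval $I=[\alpha,\beta]$ satisfies*

$$v^*-v(I)\le C|I|^2,\qquad\operatorname{dist}(s^*,I)\le C|I|^{2/m}.$$

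*Moreover, for every optimal $X$ of $(SP_I)$, one of the points $d=\operatorname{pr}(Xa(\alpha))$ and $d=\operatorname{pr}(-Xa(\beta))$ satisfies $q(d)-v^*\le C|I|^2$.*

**Proof.** Fix a sufficiently small $U$ in Lemma 9, and let $I$ be a short critical interval. With $a:=a(\alpha)$, the quantities $\gamma$ and $k$ are bounded uniformly in $\alpha$. Put

$$e:=\bar e-(\bar e^Tk)a,\qquad h:=\frac{|I|}{1-|I|\,\bar e^Tk}\asymp|I| .$$

Then $(a,e,h)$ is an orthogonal frame, and we apply Lemma 4.

Since $e^Tp_i=1$, we have $(p_i)_0\ge c$. It follows that

$$(\tilde p_i)_0>0,\qquad\kappa\le Ch,\qquad\bar e^T\tilde p_i=1+O(h),\qquad|J[\tilde p_i]|\le Chh_i .$$

Lemma 9, applied to $\tilde p_i/\bar e^T\tilde p_i$, gives $F[\tilde p_i]/h_i\ge-Ch$. Now (5) yields $v(I)-v^*\ge-Ch^2$. Since $v(I)\le v^*$, it also yields

$$F[\tilde p_i]\le Ch^2\qquad(i=1,2).\tag{11}$$

If $|I|\le1/3$, one endpoint of $I$ is at distance at least $|I|$ from both $0$ and $1$. Let $\tilde p_i$ correspond to this endpoint. If $\operatorname{pr}(\tilde p_i)\notin U$, then (10) and (11) give $c|I|\le C|I|^2$, which is false for short $I$. This proves the assertion for type I.

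For the other types we conclude that $\operatorname{pr}(\tilde p_i)\in U$. Apply (9) to $\tilde p_i$. By (11), we obtain a feasible point $\hat d$ on the sphere near $d^*$ with $q(\hat d)-v^*\le Ch^2$.

The point $d:=\operatorname{pr}(p_i)$ is also feasible and on the sphere, and $\|d-\hat d\|\le Ch$. Let $\xi,\hat\xi$ be the projections of $d,\hat d$ onto $\mathcal T$. Proposition 6(d) gives

$$q(d)-v^*\asymp\Phi(\xi)\le C\Phi(\hat\xi)+C\|\xi-\hat\xi\|^2\le Ch^2 .$$

Finally, $\|\xi\|^m\le C\Phi(\xi)$. Hence the number $s(p_i)\in I$ is within $Ch^{2/m}$ of $s^*$. ∎

## 3. The bisection algorithm and examples

### 3.1. The complexity on each instance

We restate [15, Algorithm 1] in exact arithmetic. Its objective tolerance is $\eta_1=\varepsilon$, and its angle and feasibility tolerances are set to $\eta_2=\Delta=0$.

**Algorithm W.** Start with the single interval $[0,1]$.

- **Step 1.** Select an interval $I=[\alpha,\beta]$ of the current subdivision with the least value $v(I)$. This value is the *current lower bound*. Let $X$ be optimal for $(SP_I)$.
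- **Step 2.** Stop if $v(I)=v^*(I)$. This is decided by the criterion of [18].
- **Step 3.** Let $v_a$ be the least value of $q$ on a list of points of $\Omega_I$ that includes $\operatorname{pr}(Xa(\alpha))$ and $\operatorname{pr}(-Xa(\beta))$. Stop if $v_a-v(I)\le\varepsilon$.
- **Step 4.** Split $I$ by the hyperplane with coefficient vector $a(\alpha)/\|a(\alpha)\|+a(\beta)/\|a(\beta)\|$, and return to Step 1.

Each split requires two new semidefinite programs. Let $N_{\rm lb}(\varepsilon)$ be the number of splits until the current lower bound is at least $v^*-\varepsilon$. Let $N_{\rm stop}(\varepsilon)$ be the number of splits until the algorithm stops. Since $v_a\ge v^*(I)\ge v^*$,

$$N(\varepsilon)\le N_{\rm lb}(\varepsilon)\le N_{\rm stop}(\varepsilon).\tag{12}$$

The results below hold however ties are broken.

**Theorem 11.** *Fix an instance of $(\mathrm{ETR}_2)$ that has a gap.*

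1. *If it is of type I, then $N_{\rm stop}(0)<\infty$.*
2. *If it is of type II, then all three numbers in (12) are $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.*
3. *If it is of type III, then all three numbers in (12) are $\Theta(\varepsilon^{-1/6})$ as $\varepsilon\to0$.*

*In particular, finitely many hyperplanes through the ridge can eliminate the gap if and only if no optimal solution is free.*

**Proof.** The lower bounds follow from Theorem 8 and (12).

The algorithm splits only critical intervals. Say that an interval has *generation* $j$ if it arises from $[0,1]$ by $j$ successive splits. The polar angle of $a(\beta)$ in $\operatorname{span}(a_1,a_2)$ has nonvanishing derivative on $[0,1]$. So the intervals of generation $j$ have length $\asymp2^{-j}$.

For type I, Proposition 10 shows that only finitely many generations are split.

For types II and III, let $I$ be a split interval of sufficiently large generation $j$. By Step 3 and Proposition 10,

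$$\varepsilon<v_a-v(I)\le C4^{-j},\qquad\operatorname{dist}(s^*,I)\le C2^{-2j/m}.$$

Thus at most $C2^{j(1-2/m)}$ intervals of generation $j$ are split, and

$$N_{\rm stop}(\varepsilon)\le C+C\sum_{j\ge0:\ 4^j\le C/\varepsilon}2^{j(1-2/m)} .$$

This is $O(\log(1/\varepsilon))$ for $m=2$ and $O(\varepsilon^{-1/6})$ for $m=3$. ∎

**Corollary 12.** *Suppose that the instance has a gap and that some optimal solution satisfies both cuts strictly. Then it is of type II, so no finite set of hyperplanes through the ridge eliminates the gap.*

**Proof.** If this solution were in the open ball, then $Q_0\succeq0$ and the relaxation would be exact. So it lies on the sphere and is free. It is nondegenerate by Proposition 6(a) and (c). ∎

### 3.2. The worst case over all instances

In this subsection $\|Q_0\|\le1$ (spectral norm) and $\|b_0\|\le1$, and all constants are absolute.

**Proposition 13.** *Let $I=[\alpha,\beta]$. Let $\omega$ be the angle between $b(\alpha)$ and $b(\beta)$, and let $R$ be the radius of the section of the unit ball by the hyperplane $a(\alpha)^T(1,d)=0$. Then*

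$$v^*-v(I)\le\frac{C\omega^2}{R+\omega}.$$

**Proof.** Assume $v(I)<v^*$. Let $X$ be optimal, with first column $(1,\bar d)$. Then $\bar d\in\Omega_I$. The lower right block of $X$ minus $\bar d\bar d^T$ is positive semidefinite, with trace at most $1-\|\bar d\|^2$. Hence

$$v(I)<v^*\le q(\bar d)\le v(I)+1-\|\bar d\|^2.\tag{13}$$

This settles the case $\omega\ge\pi/4$.

Otherwise put $\tau:=\tan\omega$. In suitable orthonormal coordinates $d=(y,d_n)$,

$$\Omega_I=\{d:\|d\|\le1,\ 0\le d_n-\zeta\le\tau(y_1-\chi)\},\qquad R^2=1-\zeta^2,\quad|\chi|<R .$$

On this set,

$$\|y\|^2\le1-d_n^2\le R^2+2\tau(y_1-\chi).\tag{14}$$

It follows that $\|y\|\le R+2\tau$, and then that $1-d_n^2\le(R+2\tau)^2$. By (13), the gap is at most $(R+2\tau)^2$. We may therefore assume $\tau\le cR$, with $c$ as small as needed.

Define a frame by

$$a^T(1,d)=d_n-\zeta,\qquad e^T(1,d)=y_1-\chi+\frac{\chi\zeta}{R^2}(d_n-\zeta),\qquad h=\frac{\tau}{1+\tau\chi\zeta/R^2}\le2\tau .$$

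It is orthogonal, with $\gamma=R^{-2}$ and $k=R^{-2}(\zeta,0,\dots,0,1)$. For $d\in\Omega_I$,

$$e^T(1,d)\le2(y_1-\chi)\le6R,\qquad R^2k=\zeta(1,d)+(0,u_d),\quad\|u_d\|\le CR.\tag{15}$$

Apply Lemma 4 with $A=M$. By (15), $(p_i)_0\ge1/(6R)$, while $|h_i(k)_0|\le2c/R$. Thus $(\tilde p_i)_0\asymp(p_i)_0$. We estimate the three terms of (5).

*The term with $\tilde p_1$.* By (4), $\tilde p_1\in\mathcal K\cap\mathrm{SOC}$. Hence $M[\tilde p_1]\ge0$.

*The term with $k$.* By (13), $q(\bar d)-v^*\le CR^2$. Using (15) with $d=\bar d$, we get $M[k]\le CR^{-3}$. By (4), $\kappa\le ChR^2$. Hence $\kappa hM[k]\le C\tau^2/R$.

*The term with $\tilde p_2$.* Let $d=(y,d_n):=\operatorname{pr}(p_2)$ and $\tilde d:=\operatorname{pr}(\tilde p_2)$. The point $\tilde d$ satisfies the linear constraints of $\Omega_I$. By (4) and (15),

$$\|\tilde d-d\|\le C\tau,\qquad\|\tilde d\|^2-1\le C\tau^2R^{-2}(y_1-\chi)^2 .$$

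Put $o:=(\max\{\chi,0\},0,\dots,0,\zeta)\in\Omega_I$. Then $(y_1-\chi)^2\le C(1-\|o\|^2)$. Indeed, if $\chi\ge\tau$, then (14) gives $(y_1-\chi)^2\le R^2-\chi^2$. If $\chi<\tau$, then $1-\|o\|^2\ge R^2/2$.

So $\|\tilde d\|^2-1\le\eta(1-\|o\|^2)$ with $\eta:=C\tau^2R^{-2}$. By convexity, $(\tilde d+\eta o)/(1+\eta)\in\Omega_I$, and this point is within $C\eta R$ of $\tilde d$. Therefore $q(\tilde d)-v^*\ge-C\tau^2/R$. By (4),

$$\kappa M[\tilde p_2]/h_2\ge-C\tau^2/R.$$

Inserting the three estimates into (5) completes the proof. ∎

**Theorem 14.** *There are absolute constants $c,C,\varepsilon_0>0$ such that the following holds for every $n\ge2$ and $0<\varepsilon\le\varepsilon_0$.*

1. *Every instance with $\|Q_0\|,\|b_0\|\le1$ satisfies $N(\varepsilon)\le N_{\rm lb}(\varepsilon)\le C\varepsilon^{-1/2}$.*
2. *Some such instance, whose cuts and objective depend on $\varepsilon$, satisfies $N(\varepsilon)\ge c\,\varepsilon^{-1/2}$.*

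**Proof.** (1) Let $d^0$ be the point of the ridge nearest to the origin. It lies in $\operatorname{span}(b_1,b_2)$. Let $\phi$ be the polar angle of $b(\beta)$ in this plane, measured from $d^0$, or from any direction if $d^0=0$. It ranges over an interval of length less than $\pi$. The corresponding section of the ball has radius

$$\sqrt{1-\|d^0\|^2\cos^2\phi}\ \ge\ |\sin\phi| .$$

The linear map $b\mapsto(-b^Td^0,b)$ sends $b(\beta)$ to $a(\beta)$ and has singular values in $[1,\sqrt2]$. Hence an interval of generation $j$ has $\omega\asymp\psi_j:=2^{-j}\psi_0$, where $\psi_0$ is the angle between $a_1$ and $a_2$.

Every split counted by $N_{\rm lb}(\varepsilon)$ concerns an interval with $v(I)<v^*-\varepsilon$. By Proposition 13, throughout such an interval of generation $j$,

$$|\sin\phi|\le R+\omega\le C\psi_j^2/\varepsilon .$$

So there are at most $C\min\{1/\psi_j,\ \psi_j/\varepsilon\}$ such intervals. Summing separately over $\psi_j\ge\sqrt\varepsilon$ and $\psi_j<\sqrt\varepsilon$ gives $C\varepsilon^{-1/2}$.

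(2) Put $\delta:=5\varepsilon$, and let $\rho\in(1/2,1)$ solve $1-\rho^2=\delta\rho$. Take

$$q(d)=-d_1^2-d_2^2+\delta d_1,\qquad d_2+d_1+\rho\ge0,\qquad d_2-d_1-\rho\le0 .$$

The projection of the feasible set onto the $(d_1,d_2)$-plane is the convex hull of $(-\rho,0)$ and an arc of the unit circle on which $d_1>0$. The concave function $q$ equals $-1$ at $(-\rho,0)$ and exceeds $-1$ on the arc. So $v^*=-1$.

Given $I$, use the standard frame. Take the pair on this arc with $h_0=h_1=h_2=h/3$, setting $d_3=\dots=d_n=0$. Then $(p_i)_0\asymp1$ and $\|\operatorname{pr}(p_1)-\operatorname{pr}(p_2)\|\ge ch$. Thus $\|Y\|\le C/h$ and, by (3), $-J\bullet Y\ge ch$.

Apply Lemma 3(a) with $r=z/\sqrt{\delta\rho}$, where $z:=(1,-\rho,0,\dots,0)$. We obtain a feasible $X$ with $J\bullet X=0$ that is a positive multiple of $zz^T+O(\delta/h^2)$. If $h^2\ge C\delta$, then $X_{01}\le-1/4$, and so

$$v(I)\le-1+\delta X_{01}\le-1-\delta/4<v^*-\varepsilon .$$

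Hence every interval of a subdivision as in Definition 1 is shorter than $C\sqrt\varepsilon$. ∎

### 3.3. Examples of the three types

The instances in the proof of Theorem 14(2) have a gap for small $\varepsilon$, and all their optimal solutions lie on the ridge. By Proposition 6(a), they are of type I.

The next two examples have $n=2$. Adding $d_3^2+\dots+d_n^2$ to the objective gives examples of the same type in every dimension.

**Example 15 (type II).** Let

$$q(d)=-4d_1^2-2d_2^2+3d_1,\qquad d_1+d_2\ge0,\qquad d_2-d_1\le0 .$$

The objective is concave, $q(0)=0$, and on the unit circle

$$q(d)+1=(1-d_1)(2d_1-1).$$

Hence $v^*=-1$, $\mu=1$, and $d^*=(1,0)$ is the only optimal solution. It is free, with $\lambda=5/2$ and $s^*=1/2$.

For $w=(0,1)$ we have $b(s^*)^Tw=1$, $Q_0[w]+\mu=-1$ and $H[w]=1/2$. By Proposition 7 the instance has a gap, and it is of type II.

Small changes of $(Q_0,b_0)$ preserve the gap and keep all optimal solutions strictly inside both cuts. By Corollary 12, all nearby objectives also have $N(0)=\infty$.

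**Example 16 (type III).** Let

$$q(d)=-3d_1^2-d_1d_2-2d_2^2+2d_1+d_2,\qquad d_2\ge0,\qquad-d_1\le0 .$$

Again $q$ is concave and $q(0)=0$. On the unit circle,

$$q(d)+1=(1-d_1)(d_1+d_2-1).$$

Hence $v^*=-1$ and $\mu=1$. The optimal solution $d^*=(1,0)$ is free, with $\lambda=2$ and $s^*=0$.

For $w=(0,1)$ we have $b(s^*)^Tw=1$, $Q_0[w]+\mu=-1$ and $H[w]=0$. By Proposition 7 the instance has a gap, and it is of type III. Thus this problem on a quarter disc needs $\Theta(\varepsilon^{-1/6})$ lines through the origin.

## 4. Conclusion

Splitting by hyperplanes through the ridge eliminates a positive SDPR-SOCR gap of $(\mathrm{ETR}_2)$ in finitely many steps exactly when no optimal solution is a stationary point of the objective on the sphere. Otherwise the number of hyperplanes needed for accuracy $\varepsilon$ has order $\log(1/\varepsilon)$ or $\varepsilon^{-1/6}$, and no other order occurs for a fixed instance. Over all normalized instances the order is $\varepsilon^{-1/2}$. In exact arithmetic, bisection attains all these orders, so a better placement of the hyperplanes can improve only the constants. The lower bounds do not apply to hyperplanes that fail to contain the ridge, or to stronger relaxations of the pieces.
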